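# MOVING SAFETY CEILINGS AND EXACT REGRET COEFFICIENTS IN SOFTMAX GRADIENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a residual bound and a gap floor, a constant cap on the learning rate of a softmax gradient bandit guarantees logarithmic expected regret exactly when it is at most a known ceiling $\eta_c$. This criterion does not classify caps that change during a run, and it does not give the size of the regret above the ceiling. For any number $K$ of arms and any cap $\bar\eta_t$ of bounded variation, we prove that the worst-case expected regret has order

$$\log T+\sum_{t\le T}\exp\Big(-\sum_{1\le s<t}\frac{\eta_c}{s\,\bar\eta_s}\Big).$$

The worst case includes predictable baselines and predictable rates with a positive floor. A nonincreasing cap is therefore safe if and only if $\sum_t(\bar\eta_t-\eta_c)_+/t<\infty$. We then determine the leading constant of the expected regret on generic bounded $K$-armed instances, at and above criticality and for time-varying rates. It factors into a harmonic mass and a moment of a self-similar Markov process. At criticality we evaluate this moment in closed form.

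## 1 INTRODUCTION

The softmax gradient bandit is the single-state form of REINFORCE (Williams, 1992). It finds the best arm almost surely at every fixed learning rate (Mei et al., 2024; Robertson et al., 2025). Its expected regret can nevertheless be polynomial, because a few runs neglect the best arm for a very long time (Baudry et al., 2025).

Anonymous (2027) located the ceiling $\eta_c$ for class-uniform logarithmic regret when the rates lie in a fixed interval. Above the ceiling, their Theorem 1 gives a lower bound $T^\gamma$ for each $\gamma<1-\eta_c/\eta$, on an instance that depends on $\gamma$. For one two-arm family they also computed the critical coefficient and the supercritical order. They leave open the extension of their critical formulas to other reward laws and to rates that change within a run.

We compute how much time the algorithm is expected to spend neglecting the best arm. This yields a safety criterion for moving caps and the leading term of the regret.

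**Contributions.**

- **The worst-case order under a moving cap.** We give bounds that match up to constants for every cap of bounded variation. A cap can exceed $\eta_c$ in every round and still be safe, and every order $(\log T)^{1+z}$ with $z>0$ occurs. The earlier criterion is the constant-cap case (Section 4).
- **The leading constant for every $K$.** For generic bounded rewards we find an asymptotic equivalent of the expected regret, including above criticality. The critical defect has an explicit product formula (Section 5).

**The mechanism behind both results.** On a bad run, the best logit follows the curve $-K^{-1}\log t$. Following it from time $t$ to $t+1$ costs a fraction of about $\eta_c/(t\bar\eta_t)$ of the remaining probability on the worst instance. Multiplying these costs gives the order of the regret. The fluctuations around the curve give its constant.

## 2 MODEL AND THE MOVING-CAP QUESTION

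There are $K\ge2$ arms with independent IID reward streams $Y^{(i)}$ and means $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_i=\mu_1-\mu_i$. Arms with mean $\mu_2$ are called *runner-ups*. With a predictable rate $\eta_t$ and a predictable common baseline $b_t$, the update is

$$p_t=\operatorname{softmax}(\theta_t),\qquad I_t\sim p_t,\qquad \theta_{t+1}=\theta_t+\eta_t(Y_t-b_t)(e_{I_t}-p_t).\tag{1}$$

The initialization $\theta_0$ is deterministic. The sum of the logits is conserved, and we normalize it to zero.

**Regret.** Write $q_t=1-p_{1,t}$, $r_t=\sum_i\Delta_ip_{i,t}$ and $H_T=\sum_{t<T}q_t^2$. As in Baudry et al. (2025), the expected regret splits as

$$R_T=\mathbb E\sum_{t<T}p_{1,t}r_t+\mathbb E\sum_{t<T}q_tr_t.\tag{2}$$

The second term lies between $\Delta_2\mathbb EH_T$ and $\Delta_K\mathbb EH_T$.

**The class.** For $0<\Delta<2M$, the class $\mathcal C_K(\Delta,M)$ contains the instances and baselines for which $\Delta_2\ge\Delta$ and $|Y^{(i)}-b_t|\le M$ conditionally almost surely for every arm.

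**Caps.** A *cap* is a deterministic positive sequence $\bar\eta_t$ with $\sum_t|\bar\eta_{t+1}-\bar\eta_t|<\infty$ and limit $\eta>0$. Each theorem specifies a number $\lambda>0$, from which we define

$$\kappa_t=\frac{\lambda}{K\bar\eta_t},\qquad \kappa=\frac{\lambda}{K\eta},\qquad \pi_t=\prod_{s=1}^{t-1}\Big(1+\frac1s\Big)^{-\kappa_s},\qquad S_T=\sum_{t=1}^T\pi_t.\tag{3}$$

For a constant cap, $\pi_t=t^{-\kappa}$.

## 3 RELATION TO PRIOR WORK

**Existing guarantees.** Baudry et al. (2025) identified logarithmic and polynomial regimes. Lattimore (2026) proved a regret bound for a horizon-dependent rate. Jia & Ouyang (2026) proved logarithmic regret below a sufficient threshold of order $1/K$. Anonymous (2027) made the class threshold exact. Table 1 compares that paper with this one.

Table 1: Comparison with the closest result.

| Question | Anonymous (2027) | This paper |
|---|---|---|
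| Safe caps | Constant caps, $\Delta\le M$ | Caps of bounded variation, $\Delta<2M$ |
| Unsafe worst case | Lower bounds with exponent below $1-\eta_c/\eta$ | Exact order, attained by one instance |
| Critical coefficient | One two-arm family, fixed rate | Every $K$, generic laws, varying rates |
| Supercritical coefficient | Not determined | Determined under the same conditions |

**Ideas and results taken from elsewhere.** Our potential is built from a smoothed version of the product of odds used by Jia & Ouyang (2026). Inverse-logit estimates appear there and in Lattimore (2026). Anonymous (2027) introduced the exponential tilt of the best arm and its root equation, and we import their pathwise allocation lemma.

The limit process uses the representation of Lamperti (1972). We import its entrance from zero from Bertoin & Yor (2002), Caballero & Chaumont (2006) and Chaumont et al. (2012). Product clocks occur in Jacobsen & Yor (2003). A piecewise-deterministic limit was recently used for a different bandit algorithm, Tsallis-INF (arXiv:2612.42828).

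## 4 THE SAFETY BOUNDARY FOR MOVING CAPS

Put $d=\Delta/M$ and $\psi_d(s)=\cosh s+(1-d)\sinh s-1-s$. Let $s_*$ be the positive root of $\psi_d$, and let $\eta_c=s_*/(KM)$. In this section $\lambda=s_*/M$, so $\kappa_t=\eta_c/\bar\eta_t$.

The *signed instance* has zero baseline, $Y^{(1)}\in\{-M,M\}$ with $\mathbb P(Y^{(1)}=M)=d/2$, and $Y^{(j)}=-M$ for all $j>1$.

**Theorem 1 (Worst-case regret under a moving cap).** *Fix $K,M,\Delta,\theta_0$, a floor $\eta_->0$ and a cap $\bar\eta_t\ge\eta_-$. Let $R_T^*$ be the supremum of $R_T$ over $\mathcal C_K(\Delta,M)$ and all predictable $\eta_t\in[\eta_-,\bar\eta_t]$. There are constants $0<c<C<\infty$ such that*

$$c(\log T+S_T)\le R_T^*\le C(\log T+S_T)\qquad(T\ge2).\tag{4}$$

*The signed instance with $\eta_t=\bar\eta_t$ satisfies the lower bound at every horizon.*

Call the cap *safe* if $R_T^*=O(\log T)$. By (4), this is equivalent to $S_T=O(\log T)$.

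**Corollary 2 (Integral test).**

1. *A nonincreasing cap is safe if and only if $\sum_{t\ge1}(\bar\eta_t-\eta_c)_+/t<\infty$.*
2. *If $\bar\eta_t=\eta_c(1+z/\log(e+t))$ with $z>0$, then $R_T^*\asymp(\log T)^{1+z}$.*
3. *If $\bar\eta_t=\eta>\eta_c$ for all $t$, then $R_T^*\asymp T^{1-\eta_c/\eta}$.*

For example, the cap $\eta_c(1+\log^{-2}(e+t))$ is safe although it never drops to the ceiling.

**Proof idea.** Let $y_t=e^{-\theta_{1,t}}t^{-1/K}$. The process $y_t^{K\kappa_t}/\pi_t$ is nearly a supermartingale. Changing its exponent costs a factor $|\log y_t|$, so we need moments of $y_t$ on both sides of that exponent.

*The lower moment.* Other arms may have sunk below the best arm, which slows recovery. We charge for their extra depth with a very flat convex function.

*The upper moment.* Several arms may lie above the best arm, which lets its logit fall ahead of schedule. A bounded corrector shows that such configurations dissolve quickly, even when means are tied.

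*Closing the estimate.* Each moment absorbs the error term of the other, and bounded variation makes the remaining error summable. An explicit submartingale gives the lower bound. Appendix A contains the proof.

## 5 THE LEADING COEFFICIENT AT AND ABOVE CRITICALITY

Fix a bounded instance with zero baseline. A constant baseline can be absorbed into the rewards. Define

$$\varphi_i(s)=\mathbb Ee^{-sY^{(i)}}-1+s\mu_2,\qquad \lambda=\sup\{s\ge0:\varphi_1(s)\le0\}\in(0,\infty].$$

The function $\varphi_1$ is convex, with $\varphi_1(0)=0$ and $\varphi_1'(0)=-\Delta_2$. If $\lambda$ is finite, then $\varphi_1(\lambda)=0$ and $\varphi_1'(\lambda)>0$.

**The limit of a bad run.** Suppose $\lambda<\infty$ and $\mu_2\ne0$. Take independent Lévy processes $\xi_i$, $i\ne2$, with

$$\log\mathbb Ee^{\beta\xi_1(1)}=\varphi_1(\lambda+\beta\eta),\qquad \log\mathbb Ee^{\beta\xi_j(1)}=\varphi_j(\beta\eta)\quad(j\ge3).$$

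The Lamperti process started from $z_i>0$ is defined by $X_i\big(z_i\int_0^ue^{\xi_i(v)}dv\big)=z_ie^{\xi_i(u)}$. It can also be started from zero (Appendix B.2). Set

$$\mathcal T(s)=\int_0^s\prod_{i\ne2}X_i(u)\,du,\qquad \mathcal X^z(v)=X(\mathcal T^{-1}(v)),\qquad \mathcal Y=\mathcal X^0_1(1),\qquad \mathfrak c=\mathbb E\mathcal Y^{-K\kappa}.$$

**Theorem 3 (Exact regret asymptotics).** *Run (1) with $\eta_t=\bar\eta_t$ for a cap with limit $\eta$. If there are several runner-ups, assume that none has reward identically zero.*

1. *If $K\eta<\lambda$, then $\mathbb EH_\infty<\infty$ and $R_T\sim\frac{K-1}{K\eta}\log T$.*
2. *If $K\eta\ge\lambda$, then $\mathbb EH_T\asymp S_T$, $R_T\asymp\log T+S_T$, and the following limit exists in $(0,\infty)$:*
$$h=\lim_{t\to\infty}\pi_t^{-1}\,\mathbb E\big(e^{-\theta_{1,t}}t^{-1/K}\big)^{K\kappa_t}.\tag{5}$$
3. *Suppose that $K\eta\ge\lambda$, that $\mu_2\ne0$, and that all runner-ups have the same law (for example, there is only one). Then $0<\mathfrak c<\infty$ and*
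$$R_T\sim\frac{K-1}{K\eta}\log T+\Delta_2\,h\,\mathfrak c\,S_T.\tag{6}$$
4. *Under the conditions of part 3, if $K\eta=\lambda$, then*
$$\mathfrak c=\frac{(K-2)!\,\prod_{j=3}^K\varphi_j(\lambda/K)}{\lambda\varphi_1'(\lambda)\,\prod_{n=2}^{K-1}|\varphi_1(n\lambda/K)|}.\tag{7}$$

The initialization enters (6) only through $h$. At a constant rate, $h=\lim_t\mathbb Ee^{-\lambda\theta_{1,t}/\eta}$, the $K$-arm form of the harmonic mass of Anonymous (2027).

The signed instance satisfies the conditions on the rewards for every $K$. For $K=2$, formula (7) becomes $1/(s_*\psi_d'(s_*))$, which recovers the critical coefficient in their Theorem 4.

Table 2: Consequences of Theorem 3 for rewards as in part 3.

| Rate | Asymptotic equivalent of $R_T$ |
|---|---|
| Constant $\eta=\lambda/K$ | $[(K-1)/\lambda+\Delta_2h\mathfrak c]\log T$ |
| Constant $\eta>\lambda/K$ | $\Delta_2h\mathfrak c\,T^{1-\kappa}/(1-\kappa)$ |
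| $\eta_t\uparrow\lambda/K$ with $\sum_t(\lambda/K-\eta_t)/t=\infty$ | $[(K-1)/\lambda]\log T$ |

In the last row $t\pi_t\to0$. A slow approach from below thus removes the critical defect and gives a smaller coefficient than any constant rate.

## 6 DISCUSSION AND LIMITATIONS

Safety depends on the accumulated excess over the ceiling, measured in logarithmic time. The same quantity $S_T$ gives the intermediate and polynomial orders.

Both theorems need bounded variation and a positive limiting rate. Theorem 1 allows history-dependent control, whereas Theorem 3 concerns deterministic schedules and constant baselines. When $\mu_2=0$, or when tied runner-ups have different laws, we prove only the order at and above criticality. The mass $h$ is characterized by a limit, and we have no closed form for $\mathfrak c$ above criticality. We report no experiments.

## A THE ORDER OF THE EXPECTED REGRET

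### A.1 Notation and common hypotheses

Write $\mathbb E_t$ for expectation given the history and $\nabla F_t=F_{t+1}-F_t$. We often omit time indices. A *block* is a range $T\le t<2T$. Put $\eta_+=\sup_t\bar\eta_t$ and

$$x_i=e^{-\theta_i},\quad \ell=\log x_1,\quad u_j=\theta_j-\theta_1,\quad y_t=x_{1,t}t^{-1/K},\quad \alpha_t=K\kappa_t,\quad \alpha=K\kappa.$$

Then $\sum_t|\nabla\alpha_t|<\infty$. The update gives

$$|\nabla\theta_i|\le\eta_+M,\qquad \mathbb E_t|\nabla\theta_i|\le Cp_i(1-p_i),\qquad \mathbb E_t\nabla\theta_i=\eta_tp_i(\mu_i-\mu\cdot p).\tag{8}$$

Since the logits sum to zero,

$$x_1^K=\prod_{j>1}\frac{p_j}{p_1},\qquad x_ip_i=\Big(\sum_je^{\theta_j}\Big)^{-1}\le1.\tag{9}$$

At a given history, let $Z_i=Y^{(i)}-b_t$ have mean $m_i$. Define

$$\bar m=\frac1q\sum_{j>1}p_jm_j,\qquad \phi(s)=\mathbb E_te^{-sZ_1}-1+s\bar m,\qquad \chi=-\phi(\lambda).$$

We treat both theorems under two hypotheses, with a fixed $\rho>0$.

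- **(H1)** $\chi\ge\lambda(m_2-\bar m)$. In particular $\chi\ge0$.
- **(H2)** $\mathbb E_tZ_j^2+(m_2-m_j)+\chi\ge\rho$ whenever $j>1$, $p_j\le1/2$ and $p_1\le1/4$.

*The class.* Write $m_2=(\varsigma-1)M$ with $\varsigma\ge0$. Convexity gives $\mathbb E_te^{-\lambda Z_1}\le\cosh s_*-(m_1/M)\sinh s_*$. Since $m_1\ge m_2+\Delta$ and $\psi_d(s_*)=0$,

$$\mathbb E_te^{-\lambda Z_1}-1+\lambda m_2\le-\varsigma(\sinh s_*-s_*).$$

This proves (H1). If $\varsigma\ge1/2$, it also bounds $\chi$ below. Otherwise $\mathbb E_tZ_j^2\ge M^2/4$ for all $j>1$. Hence (H2) holds uniformly.

*A fixed instance with $\lambda<\infty$.* Take $\Delta=\Delta_2$ and $\eta_-=\inf_t\eta_t$. Here (H1) is an equality. The first two terms of (H2) have positive sum unless $j$ is a runner-up with zero reward. Such an arm is the only runner-up. Worse arms then carry probability at least $1/4$, which bounds $\chi$ below.

In Sections A.1–A.5, constants depend only on $K,M,\Delta,\eta_-,\theta_0,\lambda,\rho$ and the cap. In particular they are uniform over the class.

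The function $\phi$ is convex, with $\phi(0)=0$, $\phi'(0)\le-\Delta$, and bounded first two derivatives on $[0,2\lambda]$. Thus $\phi(s)\le-\Delta s/2$ on a fixed interval $[0,s_0]$ with $s_0<\lambda$. The chords from $0$ and from $s_0$ to $\lambda$, together with the derivative bound, give

$$\phi(s)\le-cs(\lambda-s+\chi)\ \ (0\le s\le\lambda),\qquad \phi(s)\le-\chi+C(s-\lambda)\ \ (\lambda\le s\le2\lambda).\tag{10}$$

Conditioning on whether arm 1 is pulled gives, for bounded $\beta$,

$$\mathbb E_te^{\beta\nabla\ell}=1+p_1\phi(\beta\eta_t)+O(p_1^2).\tag{11}$$

### A.2 Estimates that hold at every rate

**Lemma 4.** *Let $A_T=\sum_{t<T}p_{1,t}q_t$. There are $c,c_0>0$ such that, for $T\ge2$:*

- *(a) $\mathbb EA_T^2\le C\log^2T$;*
- *(b) $\mathbb P(\sup_{t\ge T}q_t>T^{-c})\le CT^{-c}$;*
- *(c) $\mathbb E\sum_{t\ge1}t^{c_0}(1+x_{1,t}^{-c_0})p_{1,t}q_t^2\le C$.*

*Proof.* Put $W=\sum_ix_i\ge1$, so that $e^{\theta_i}\le W^{K-1}$. Let $\sigma_t=\sum_{s<t}x_{1,s}p_{1,s}$, and let $\tau_n\ge n$ be the first time at which $\sigma\ge n$. By (8) and (9), $\mathbb E_t\nabla W\le C\nabla\sigma$. Optional stopping gives

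$$\mathbb P\Big(\sup_{t\le\tau_n}W_t>v\Big)\le Cn/v.\tag{12}$$

(a) The drift of $\theta_1$ is at least $cp_1q$. Its martingale part $\mathcal M$ satisfies $\mathbb E\mathcal M_T^2\le C\mathbb EA_T$. Therefore $cA_T\le C+(K-1)\log W_T-\mathcal M_T$. By (12), $\mathbb E\log^2W_T\le C\log^2T$. Taking means first, and then second moments, proves (a).

(b) For a small fixed $a\in(0,1)$, Taylor's formula and (8) give $\mathbb E_t\nabla x_1^a\le-cx_1^ap_1q$. Hence, outside an event of probability $Cn^{-a/4}$,

$$\sup_tx_{1,t}\le n^{1/4},\qquad \sum_tx_{1,t}^ap_{1,t}q_t\le n^{1/4},\qquad \sup_{t\le\tau_n}W_t\le n^2.$$

The third bound gives $\nabla\sigma\ge1/(Kn^{2K-2})$ before $\tau_n$, so $\tau_n\le n^{2K}$ for large $n$. The first two give $\sum_tq_t\nabla\sigma_t\le n^{1/2}$. Thus $q_t\le n^{-1/2}$ at some $t<n^{2K}$.

While $q\le1/4$, we have $\mathbb E_t\nabla u_j\le-\eta_t(p_1-p_j)r_t\le-cq$ and $\mathbb E_t(\nabla u_j)^2\le Cq$. For $a$ small enough, $\sum_{j>1}e^{au_j}$ is therefore a supermartingale in this region. It is comparable to $(q/p_1)^a$. After the first time with $q\le n^{-1/2}$, the probability of ever having $q>n^{-1/4}$ is thus at most $Cn^{-a/4}$. Take $n=T^{1/(2K)}$.

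(c) The sum over a block is at most $CT^{c_0}(\max_{t\le2T}W_t)^{Kc_0}A_{2T}\sup_{t\ge T}q_t$. If $4Kc_0<1$, Hölder's inequality with exponents $4,2,4$ bounds its mean by $CT^{(K+1)c_0-c/4}\log T$. For small $c_0$ this is summable over dyadic $T$. ∎

We use the following case of Anonymous (2027, Lemma 7). Suppose that the logits have constant sum, the drift in (8), and conditional variances $O(q_t)$. Suppose also that $\eta_t\in[\eta_-,\eta_+]$ tends to a constant $\eta$ and that $q_t\to0$ almost surely. Then $\sum_{t<T}p_{i,t}/\log T\to1/(K\eta\Delta_i)$ almost surely for each $i>1$.

Lemma 4(b) gives $q_t\to0$, and Lemma 4(a) gives uniform integrability of $A_T/\log T$. Consequently, when $\eta_t=\bar\eta_t$,

$$\mathbb E\sum_{t<T}p_{1,t}r_t\sim\frac{K-1}{K\eta}\log T.\tag{13}$$

### A.3 Two correctors

For $0<\varepsilon<1/K$, choose a convex $C^2$ function $\omega$ with $\omega''\le\varepsilon$ that vanishes on $[\log\varepsilon,\infty)$ and has slope $-1$ on a left half-line. Set

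$$D=\sum_{j>1}\omega(u_j)\ge0,\qquad \nu=-\sum_{j>1}\omega'(u_j).$$

The function $u+\omega(u)-u_+$ is bounded. By (9), $x_1^Ke^D$ is therefore comparable to $\prod_{j>1}\max\{1,p_j/p_1\}$. This gives the first statement below, and the slope condition gives the second:

$$c_\varepsilon p_1^{-1}\le x_1^Ke^D\le C_\varepsilon p_1^{1-K},\qquad\quad \nu<1\ \Longrightarrow\ D\le C_\varepsilon.\tag{14}$$

**Lemma 5 (Depth).** *If $p_1\le\varepsilon$, then $0\le\nu\le K-2$ and $\mathbb E_t|\nabla D|\le Cp_1$. For bounded $\beta,\gamma$,*

$$\mathbb E_te^{\beta\nabla\ell+\gamma\nabla D}=1+p_1\big[\phi(\eta_t(\beta-\gamma\nu))+O(\varepsilon)\big].$$

*The constants do not depend on $\varepsilon$.*

*Proof.* The most probable arm is suboptimal and has $u_j>0$, so $\nu\le K-2$. Only arms with $u_j\le\log\varepsilon+2\eta_+M$ contribute to $\nu$ or $\nabla D$. These arms have $p_j\le C\varepsilon p_1$, so one of them is pulled with probability $O(\varepsilon p_1)$.

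If none is pulled, each satisfies $\nabla u_j=\nabla\ell+O(\varepsilon p_1)$. In that case $\nabla D=-\nu\nabla\ell+O(\varepsilon|\nabla\ell|+\varepsilon p_1)$. All increments are bounded, so $\mathbb E_t|\nabla D+\nu\nabla\ell|\le C\varepsilon p_1$. Now apply (8) and (11). ∎

For $N>e^{\eta_+M}$, let $E_N$ be the event that some $j>1$ has $N^2p_1\le p_j\le1/2$.

**Lemma 6 (Crowding).** *There is a function $G_N$ of the logits, with $0\le G_N\le4K$, such that for $p_1\le1/4$,*

$$\mathbb E_t|\nabla G_N|\le CNp_1,\qquad \mathbb E_t\nabla G_N\ge p_1\big[cN\mathbf 1_{E_N}-C-CN\chi\big].$$

*The constants do not depend on $N$.*

*Proof.* On $[0,\infty)$ define $g$ by $g''(u)=\min\{e^{-u/2},Ne^{-u}\}$ and $g(\infty)=g'(\infty)=0$. Put $g(u)=g(0)$ for $u<0$, and let $G_N=\sum_{j>1}g(u_j)$.

The slope of $\log g''$ lies in $[-1,-1/2]$. Hence $g''\le-g'\le2g''$ and $0\le g\le4$ on $[0,\infty)$. For $u_j>0$,

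$$p_jg''(u_j)=p_1\min\{e^{u_j/2},N\}\le Np_1,$$

with equality when $p_j\ge N^2p_1$.

If $u_j\le2\eta_+M$, then $p_j\le Cp_1$, so $\mathbb E_t|\nabla g(u_j)|\le Cp_1$.

Suppose instead that $u_j>2\eta_+M$. One step keeps $u_j$ positive and changes $g''(u_j)$ by a bounded factor. Thus $\mathbb E_t|\nabla g(u_j)|\le Cp_jg''(u_j)\le CNp_1$. By (8) and (H1),

$$-\mathbb E_t\nabla u_j=\eta_tp_j(\bar m-m_j)+O(p_1)\ge\eta_tp_j(m_2-m_j-\chi/\lambda)-Cp_1.$$

When $p_j\le1/2$, pulls of arm $j$ give $\mathbb E_t(\nabla u_j)^2\ge cp_j\mathbb E_tZ_j^2$. Taylor's formula and (H2) now yield

$$\mathbb E_t\nabla g(u_j)\ge p_jg''(u_j)\big[c\mathbf 1_{\{p_j\le1/2\}}-C\chi\big]-Cp_1.$$

Summing over $j$ proves the lemma. ∎

### A.4 A two-sided drift inequality

For a small $\delta>0$, define

$$F^-=x_1^{\alpha-\delta}e^{\kappa D},\qquad F^+=x_1^{\alpha+\delta}e^{(\kappa+2\delta)D-\delta G_N},$$

$$\Phi_t^\pm=\pi_t^{-1}t^{-(\alpha\pm\delta)/K}F_t^\pm,\qquad w_t=\pi_t^{-1}y_t^{\alpha_t}.$$

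**Proposition 7.** *One can choose $N,\delta,\varepsilon,B,t_0$ so that $\Phi=\Phi^++B\Phi^-$ satisfies*

$$\mathbb E_t\nabla\Phi_t\le-c(p_1+1/t)\Phi_t+Cw_t/t\qquad\text{when }t\ge t_0\text{ and }p_1\le\varepsilon.\tag{15}$$

*Proof.* We choose $N$, then $\delta$, then $\varepsilon$, and finally $t_0$ and $B$. We require

$$2K\delta\le\min\{1,\kappa,c_0\},\qquad \varepsilon\le\delta,\qquad \varepsilon e^{2\eta_+M}\le1/4,\qquad |\alpha_t-\alpha|\le\delta/2\ \ (t\ge t_0).$$

*The upper moment.* Put $\Xi=(\alpha+\delta)\nabla\ell+(\kappa+2\delta)\nabla D$. Lemma 5 evaluates $\phi$ at $s=\eta_t(\alpha+\delta-(\kappa+2\delta)\nu)$. For large $t$, this point lies in $[\eta_-\kappa,\lambda+2\eta\delta]$. If $\nu\ge1$, it is at most $\lambda-\eta\kappa$. Thus (10) gives

$$\phi(s)\le-c\chi+C\delta-c\mathbf 1_{\{\nu\ge1\}}.$$

Both $\Xi$ and $G_N$ are bounded independently of $N$, so

$$e^{\Xi-\delta\nabla G_N}\le e^\Xi-\delta\nabla G_N+C\delta^2|\nabla G_N|+C\delta|\Xi|.$$

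By Lemmas 5 and 6, there are $c_1,C_1$, independent of $N,\delta,\varepsilon$, such that

$$\mathbb E_t\nabla F^+\le p_1F^+\Big[C_1\delta+C_1N\delta^2+(C_1N\delta-c_1)\chi-c_1N\delta\mathbf 1_{E_N}-c_1\mathbf 1_{\{\nu\ge1\}}\Big].$$

Choose $N$ with $c_1N\ge2C_1+1$, and then $\delta$ with $N\delta\le\min\{1,c_1/C_1\}$. The bracket is always at most $2C_1\delta$. It is at most $-\delta$ outside $\mathcal E=E_N^c\cap\{\nu<1\}$.

*The lower moment.* For $F^-$, the argument of $\phi$ lies in $[\eta_-\kappa,\lambda-\eta\delta/2]$ for large $t$. Taking $\varepsilon$ small relative to $\delta$ gives $\mathbb E_t\nabla F^-\le-c\delta p_1F^-$. From here on, constants may depend on the fixed values of $N,\delta,\varepsilon$.

*Normalization.* One step multiplies the deterministic factor in $\Phi^\pm$ by $(1+1/t)^{\kappa_t-\kappa\mp\delta/K}$. This is at most $1-c/t$ for $\Phi^+$ and at most $1+C/t$ for $\Phi^-$. Therefore

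$$\begin{aligned}\mathbb E_t\nabla\Phi^+&\le-c(p_1+1/t)\Phi^++Cp_1\Phi^+\mathbf 1_{\mathcal E},\\ \mathbb E_t\nabla\Phi^-&\le-c(p_1+1/t)\Phi^-+(C/t)\Phi^-\mathbf 1_{\{tp_1\le C\}}.\end{aligned}$$

Note that $\Phi^+/\Phi^-\asymp(ye^D)^{2\delta}$.

*The first error.* On $\mathcal E$ we have $D\le C$, and all suboptimal arms but at most one satisfy $p_j<N^2p_1$. By (9), $p_1x_1^K\le C$, that is, $tp_1\le Cy^{-K}$. For large $y$, half of the term $-c\Phi^+/t$ absorbs the error. For bounded $y$, the error is at most $Cp_1\Phi^-$, and a large $B$ absorbs it.

*The second error.* If $tp_1\le C$, then (14) gives $y^Ke^D\ge c$. The remaining negative drift of $\Phi^+$ absorbs the error unless $ye^D\le C$. Since $K\ge2$ and $D\ge0$, these two inequalities bound $D$ and $|\log y|$. In that case $\Phi^-\le Cw_t$. ∎

We will also use the following bounds, which are immediate from the definitions:

$$\pi_t\Phi_t\ge c\,y^\alpha e^{\delta|\log y|+\kappa D},\qquad w_t\le Ce^{-\delta|\log y|/2-\kappa D}\Phi_t.\tag{16}$$

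### A.5 Moments and the upper bound

Write $\mathbb E^\circ F_t=\mathbb E[F_t;\,p_{1,t}\le\varepsilon]$, and set

$$h_t=\mathbb E^\circ w_t,\qquad U_t=\mathbb E^\circ\Phi_t,\qquad U_t'=\mathbb E^\circ[p_{1,t}\Phi_t].$$

**Proposition 8.** *For $T\ge t_0$, we have $U_T+\sum_{T\le t<2T}U_t'\le C$.*

*Proof.* The indicator of $\{p_1\le\varepsilon\}$ can change only from the layer $\mathcal B_t=\{|\log(p_{1,t}/\varepsilon)|\le2\eta_+M\}$. On this layer $p_1q^2\ge c$, and $x_1^Ke^D\le C$ by (14). Hence

$$\Phi_{t+1}\le C\Phi_t\le Ct^\delta(1+x_{1,t}^{-2K\delta})\qquad\text{on }\mathcal B_t.$$

By Lemma 4(c), the numbers $e_t=\mathbb E[\Phi_t;\mathcal B_t]$ have a bounded sum. Proposition 7 gives

$$U_{t+1}\le U_t-c(U_t/t+U_t')+Ch_t/t+Ce_t.\tag{17}$$

The definition of $\pi_t$ and the mean value theorem in the exponent give

$$\pi_{t+1}^{-1}y_{t+1}^{\alpha_t}=w_te^{\alpha_t\nabla\ell},\qquad w_{t+1}=w_te^{\alpha_t\nabla\ell}+O(|\nabla\alpha_t|\Phi_t).\tag{18}$$

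Also $p_1\le p_1^{\delta/2}\le x_1^{-\delta/2}$, so $p_1w_t\le Ct^{-\delta/(2K)}\Phi_t$. With (11), this yields

$$h_{t+1}-h_t=\mathbb E^\circ[w_tp_1\phi(\alpha_t\eta_t)]+O\big(t^{-\delta/(2K)}U_t'+|\nabla\alpha_t|U_t+e_t\big).\tag{19}$$

The first term on the right is nonpositive because $\alpha_t\eta_t\le\lambda$.

Fix $T\ge t_1\ge t_0$. Put $h^*=\max_{t_1\le t\le T}h_t$ and $B^*=h^*+U_{t_1}+1$. Induction in (17) gives $U_t\le CB^*$ on $[t_1,T]$. Summing (17) gives the same bound for the sum of $U_t'$ over any block intersected with $[t_1,T]$. Summing (19) then gives

$$h^*\le h_{t_1}+C+CB^*\Big(t_1^{-\delta/(2K)}+\sum_{t\ge t_1}|\nabla\alpha_t|\Big).$$

Choose $t_1$ so that the coefficient of $B^*$ is at most $1/2$. Bounded increments control $h_t$ and $U_t$ up to time $t_1$. Thus $h^*\le C$, and the proposition follows. ∎

*The case $\kappa\le1$.* By (14) and (16),

$$1\le C(tp_1y^Ke^D)^\kappa\le C(1+tp_1)\pi_t\Phi_te^{-\delta|\log y|}.$$

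Let $\mathcal K_L=\{|\log y|\le L,\ D\le L\}$. Proposition 8 gives

$$\sum_{T\le t<2T}\mathbb P(p_{1,t}\le\varepsilon)\le CT\pi_T,\qquad \sum_{T\le t<2T}\mathbb P(p_{1,t}\le\varepsilon,\ \mathcal K_L^c)\le Ce^{-cL}T\pi_T.\tag{20}$$

For the second bound, use the preceding inequality when $|\log y|>L/(2K)$. On the rest of $\mathcal K_L^c$ we have $D>L$, and (16) gives $\pi_t\Phi_t\ge ce^{\kappa L/2}$.

Rounds with $p_1>\varepsilon$ contribute at most $C$ to $\mathbb EH_\infty$, by Lemma 4(c). Since $\pi_t$ decreases, dyadic summation of (20) gives $\mathbb EH_T\le CS_T$.

*The case $\kappa>1$.* Apply Lemma 5 with $\beta=K$ and $\gamma=1$. For large $t$, the argument of $\phi$ lies in $[2\eta_-,\lambda-c]$. For small $\varepsilon$, (10) and (14) then give

$$\mathbb E_t\nabla(x_1^Ke^D)\le-cp_1x_1^Ke^D\le-c'\qquad\text{on }\{p_1\le\varepsilon\}.$$

The function $x_1^Ke^D$ is bounded on $\mathcal B_t$, and $\sum_t\mathbb P(\mathcal B_t)\le C$ by Lemma 4(c). Telescoping gives $\sum_t\mathbb P(p_{1,t}\le\varepsilon)\le C$, so $\mathbb EH_\infty\le C$.

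This case uses only (H1). It therefore also covers an instance with $\lambda=\infty$, after replacing $\lambda$ by any finite number above $K\eta$.

### A.6 The matching lower bound

Take an instance as in Theorem 3, with $\eta_t=\bar\eta_t$ and $\kappa\le1$. Let $J=\{j:\mu_j\ne\mu_2\}$, which contains arm 1. Put

$$P=\sum_{j\in J}p_j,\qquad V=1-\Lambda\sum_{j\in J}x_j^{-a}.$$

*A submartingale.* For a small $a\in(0,1)$ and then a large $\Lambda$, we claim that

$$\mathbb E_t\big[e^{\alpha_t\nabla\ell}(V_{t+1})_+\big]\ge(V_t)_+.\tag{21}$$

It suffices to consider $V_t>0$. There $p_j\le1/x_j<\Lambda^{-1/a}$ for $j\in J$. Hence $P$ is as small as we wish, and in particular $p_1\le\varepsilon$. Since $\chi=\lambda(\mu_2-\bar m)\le CP$, (11) gives $\mathbb E_te^{\alpha_t\nabla\ell}=1+O(P^2)$. Moreover,

$$\mathbb E_te^{\alpha_t\nabla\ell+a\nabla\theta_j}\le1-cp_j+CP^2\qquad(j\in J).$$

For $j=1$ this follows from (10) and (11). For the other $j\in J$, it follows from $\mathbb E_t\nabla\theta_j\le-cp_j$, $\mathbb E_t(\nabla\theta_j)^2\le Cp_j$ and $\mathbb E_t|\nabla\ell\,\nabla\theta_j|\le Cp_1p_j$. Using $\Lambda\sum_Jx_j^{-a}<1$, we obtain

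$$\mathbb E_t[e^{\alpha_t\nabla\ell}V_{t+1}]-V_t\ge c\Lambda\sum_{j\in J}p_jx_j^{-a}-CP^2.$$

Finally, $P^2\le K\sum_Jp_j^2\le K\sum_Jp_jx_j^{-a}$. A large $\Lambda$ proves (21).

*The set $\{V>0\}$ is reachable.* We condition each round on an event of positive probability. The resulting law is absolutely continuous with respect to the original law at every finite horizon.

If $\mu_2>0$, always pull arm 2 and receive a reward of at least $\mu_2$. Then $\nabla x_j\asymp\nabla\sigma$ for every $j\ne2$. A bounded $\sigma$ would keep all logits bounded, and hence keep $\nabla\sigma$ bounded below, which is impossible. So $x_j\to\infty$ for all $j\ne2$.

If $\mu_2\le0$, every arm in $J$ has a reward below some $-c$ with positive probability. For arm 1 this follows from $\lambda<\infty$. Always pull the arm of $J$ with the largest logit and receive such a reward. Only the pulled logit decreases.

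If $\min_J\theta_j$ stayed bounded below, all logits would be bounded while $\theta_2$ gained a constant in each round. So this minimum sets arbitrarily low records. Each record is set by the arm that had the largest logit in $J$ one step earlier. At that moment all logits in $J$ lie within $2\eta_+M$ of the record.

In both cases $\mathbb P(V_t>0)>0$ for some $t$. By (21), this persists for all later $t$.

*The mass stays positive.* Put $\underline h_t=\mathbb E[w_t(V_t)_+]\le h_t$. Write $\alpha_t=(1-\vartheta_t)\alpha_{t+1}+\vartheta_t(\alpha\pm\delta)$, choosing the sign so that $0\le\vartheta_t\le2|\nabla\alpha_t|/\delta$. By (18), (21), Hölder's inequality and Proposition 8, there is a constant $C_*\ge\sup_{t\ge t_0}\underline h_t$ with

$$\underline h_t\le\pi_{t+1}^{-1}\mathbb E\big[y_{t+1}^{\alpha_t}(V_{t+1})_+\big]\le\underline h_{t+1}^{\,1-\vartheta_t}C_*^{\vartheta_t}.$$

For large $t$, this says $\log(C_*/\underline h_{t+1})\le(1-\vartheta_t)^{-1}\log(C_*/\underline h_t)$. Since $\sum_t\vartheta_t<\infty$, we get $\liminf_th_t>0$.

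By (16), $\mathbb E^\circ[w_t;\mathcal K_L^c]\le Ce^{-cL}$. On $\mathcal K_L$ we have $w_t\le C_L/\pi_t$. A large fixed $L$ thus gives $\mathbb P(p_{1,t}\le\varepsilon)\ge c\pi_t$ for large $t$. Hence $\mathbb EH_T\ge cS_T$.

### A.7 Proofs of Theorem 1 and Corollary 2

The upper bound in (4) follows from (2), Lemma 4(a) and Section A.5. For the signed instance, $\varphi_1(s)=\psi_d(sM)$, so its root is $s_*/M$. Equation (13) and Section A.6 give the lower bound when $\kappa\le1$. When $\kappa>1$, the sum $S_T$ is bounded and (13) suffices.

The same estimates prove part 1 of Theorem 3 and the order statements in part 2.

For the corollary, note that $t\pi_t=\prod_{s<t}(1+1/s)^{1-\kappa_s}$. If a nonincreasing cap is eventually at most $\eta_c$, this product is bounded and the series has finitely many nonzero terms. Otherwise the product increases, and $S_T/\log T$ tends to its limit. That limit is finite exactly when $\sum_t(1-\kappa_t)/t<\infty$, which is the stated test.

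In part 2, $t\pi_t\asymp(\log t)^z$. In part 3, $\pi_t=t^{-\eta_c/\eta}$. Summation gives the stated orders. ∎

## B THE EXACT COEFFICIENT

Throughout, the instance is as in Theorem 3, $\eta_t=\bar\eta_t$ and $\kappa\le1$. Thus $\chi=\lambda(\mu_2-\bar m)$.

### B.1 Convergence and compactness of the weighted mass

In (19) we now have $\phi(\alpha_t\eta_t)=-\chi$, and the errors are summable by Proposition 8. Together with Section A.6, this gives

$$h_t\to h\in(0,\infty),\qquad \sum_t\mathbb E^\circ[w_tp_1\chi]<\infty.\tag{22}$$

On $\{p_1>\varepsilon\}$, (9) gives $x_1^K\le Cq$, so $w_t\le t^{o(1)}q^{\kappa/2}$ with a deterministic factor $t^{o(1)}$. By Lemma 4(b), the contribution of this event to $\mathbb Ew_t$ vanishes. This proves (5) and completes part 2.

**Lemma 9.** *For each $\epsilon_1>0$ there is a compact set $\mathcal Z\subset(0,\infty)^{K-1}$ with the following property. Every sufficiently late block contains a deterministic time $t$ such that*

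$$\mathbb E^\circ\big[w_t;\ (x_{i,t}t^{-1/K})_{i\ne k}\in\mathcal Z\text{ for some runner-up }k\big]\ge h-\epsilon_1.$$

*Proof.* Apply Lemma 6 with a new parameter $N'$, keeping $\Phi$ unchanged. By (18) and $G_{N'}\le4K$, on $\{p_1\le\varepsilon\}$,

$$\mathbb E_t\nabla(wG_{N'})\ge w_tp_1\big[cN'\mathbf 1_{E_{N'}}-C-CN'\chi\big]-C|\nabla\alpha_t|\Phi_t.$$

Sum over a block, allowing the boundary errors $O(e_t)$. Proposition 8 and (22) give

$$\limsup_{T\to\infty}\sum_{T\le t<2T}\mathbb E^\circ[w_tp_1;E_{N'}]\le C/N'.\tag{23}$$

Choose $L$ with $\mathbb E^\circ[w_t;\mathcal K_L^c]\le\epsilon_1/2$. On $\mathcal K_L$, (14) gives $p_1\ge c_L/t$. Fix $\chi_0>0$ so small that, when $\chi\le\chi_0$, any suboptimal arm with probability above $1/2$ is a runner-up.

Take $N'$ large and average over a block. By (22) and (23), each late block contains a time $t$ with

$$\mathbb E^\circ\big[w_t;\ \mathcal K_L\cap E_{N'}^c\cap\{\chi\le\chi_0\}\big]\ge h-\epsilon_1.$$

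On this event $p_1\le1/x_1\le e^Lt^{-1/K}$. For large $t$, being outside $E_{N'}$ forces one suboptimal arm $k$ to have $p_k>1/2$. That arm is a runner-up, and all other arms satisfy $p_j\le N'^2p_1$.

The bound $D\le L$ gives $p_j\ge c_Lp_1$ for all $j$. Hence $x_j\asymp x_1\asymp t^{1/K}$ for every $j\ne k$. ∎

### B.2 Starting the limit process from zero

From now on, assume the conditions of part 3. We use two published facts. Let $\xi$ be a non-arithmetic Lévy process with bounded jumps and mean $m=\mathbb E\xi(1)\ge0$, and let $X$ be its Lamperti process.

- As the starting point tends to zero, $X$ converges in the Skorokhod topology. The limit starts at zero, is positive at positive times, and satisfies $X(c\,\cdot)\overset d=cX(\cdot)$. See Caballero & Chaumont (2006, Theorems 1 and 2) and Chaumont et al. (2012, Theorem 4 and Remark 3).
- If $m>0$ and $I=\int_0^\infty e^{-\xi(s)}ds$, the process started from zero satisfies, for measurable $f\ge0$ (Bertoin & Yor, 2002),
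$$\mathbb Ef(X(1))=m^{-1}\mathbb E\big[I^{-1}f(1/I)\big].\tag{24}$$

Each $\xi_i$ has bounded jumps of finite rate and drift $\eta\mu_2\ne0$, so it is non-arithmetic. The means are $\eta\varphi_1'(\lambda)>0$ for $i=1$ and $\eta(\mu_2-\mu_i)\ge0$ for $i\ge3$. The first fact therefore applies to every coordinate, and the second applies to $X_1$.

Started from zero, $\mathcal T$ is strictly increasing and, by scaling, unbounded. The process $\mathcal X^0$ is self-similar, so it has no fixed discontinuity. Convergence of the independent coordinates gives locally uniform convergence of their clocks. Hence

$$\mathcal X^z(1)\Rightarrow\mathcal X^0(1)\quad(z\to0),\qquad \mathcal X^z(v)\overset d=v^{1/K}\mathcal X^{zv^{-1/K}}(1).\tag{25}$$

The same scaling shows that $\mathbb P(\mathcal T(\infty)>v)\to1$ as $v\to\infty$ from every $z$. Thus $\mathcal X^z$ does not explode.

### B.3 The weighted limit law

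**Lemma 10.** *Start the algorithm at times $t\to\infty$ from states with $(x_{i,t}t^{-1/K})_{i\ne2}\to z\in(0,\infty)^{K-1}$. Let $t'/t\to1+v$ with $v>0$. For every bounded continuous $f\ge0$,*

$$\liminf\mathbb E_t\Big[\frac{w_{t'}}{w_t}f(y_{t'});\ p_{1,t'}\le\varepsilon\Big]\ge\mathbb Ef\big((1+v)^{-1/K}\mathcal X^z_1(v)\big).$$

*Proof.* Let $\mathbb Q$ reweight each step $s\ge t$ by $e^{\alpha\nabla\ell}/\mathbb E_se^{\alpha\nabla\ell}$. Put $\zeta_s=(x_{i,s}t^{-1/K})_{i\ne2}$ and $\Pi(\zeta)=\prod_{i\ne2}\zeta_i$. Stop when $\zeta$ leaves a compact neighborhood of $z$ in $(0,\infty)^{K-1}$.

Before stopping, $tp_i=(1+o(1))/(\zeta_i\Pi(\zeta))$ uniformly for $i\ne2$. Thus $\chi=O(1/t)$, and by (11) each normalizer is $1+o(1/t)$. On paths that have not been stopped by time $t'$,

$$\frac{w_{t'}}{w_t}=(1+o(1))\Big(\frac{x_{1,t'}}{x_{1,t}}\Big)^\alpha=(1+o(1))\frac{d\mathbb Q}{d\mathbb P}.$$

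A pull of arm 2 with reward $Y$ multiplies each $\zeta_i$ by $e^{\eta_sYp_i}$. A pull of arm $i\ne2$ multiplies $\zeta_i$ by $e^{-\eta Y}(1+o(1))$ and the other coordinates by $1+O(1/t)$. The reweighting factor is $e^{-\lambda Y}(1+o(1))$ for arm 1 and $1+O(1/t)$ for the other arms.

For smooth $F$, Taylor's formula shows that $t\,\mathbb E_s^{\mathbb Q}\nabla F(\zeta_s)$ converges uniformly on the compact set to

$$\frac1{\Pi(\zeta)}\sum_{i\ne2}\Big\{\eta\mu_2\,\partial_iF(\zeta)+\frac1{\zeta_i}\mathbb E\Big[e^{-\lambda Y^{(i)}\mathbf 1_{\{i=1\}}}\big(F(\zeta^{(i)})-F(\zeta)\big)\Big]\Big\}.$$

Here $\zeta^{(i)}$ is $\zeta$ with coordinate $i$ multiplied by $e^{-\eta Y^{(i)}}$. This operator is the generator of $\mathcal X$. It consists of a smooth flow and jumps at a locally bounded rate, so its stopped martingale problems have unique solutions.

On the time scale $(s-t)/t$, the stopped chains are tight by Aldous's criterion, because $\mathbb E_s^{\mathbb Q}|\nabla\zeta|=O(1/t)$. Every limit point solves the martingale problem until it leaves the interior of the compact set (Ethier & Kurtz, 1986, Chapter 4). The process $\mathcal X^z$ does not explode and has no fixed discontinuity. Discarding the stopped paths and enlarging the compact set proves the lemma. ∎

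The runner-ups share a law, so Lemma 10 holds with any of them in place of arm 2.

Fix a large $v_0$. For each large $t'$, take the time $t$ from Lemma 9 in the block starting at $\lfloor t'/(2v_0+2)\rfloor$. Then $t'/t-1\in[v_0,2v_0+2]$. The Markov property, Lemma 10 and compactness give

$$\liminf_{t'\to\infty}\mathbb E^\circ[w_{t'}f(y_{t'})]\ge(h-\epsilon_1)\inf_{z\in\mathcal Z,\ v\ge v_0}\mathbb Ef\big((1+v)^{-1/K}\mathcal X_1^z(v)\big).$$

By (25), the infimum tends to $\mathbb Ef(\mathcal Y)$ as $v_0\to\infty$. Now let $\epsilon_1\to0$. Applying the result to both $f$ and $\|f\|_\infty-f$, and using $h_t\to h$, proves

$$\mathbb E^\circ[w_tf(y_t)]\longrightarrow h\,\mathbb Ef(\mathcal Y).\tag{26}$$

### B.4 From the limit law to regret

Let $f_L$ be continuous and compactly supported in $(0,\infty)$, with $\mathbf 1_{\{|\log y|\le L\}}\le f_L\le1$. Since $y^{-\alpha_t}f_L(y)$ converges uniformly, (26) gives

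$$\mathbb E^\circ f_L(y_t)=\pi_t\big(h\,\mathbb E[\mathcal Y^{-\alpha}f_L(\mathcal Y)]+o(1)\big).$$

The first bound in (20) and Fatou's lemma show that $\mathfrak c<\infty$. It is positive because $\mathcal Y<\infty$.

When $y_t$ lies in the support of $f_L$, we have $q_t\to1$ uniformly. By (20) and Lemma 4(c), the remainder $\mathbb E\sum_{1\le t<T}q_t^2(1-f_L(y_t))$ is at most $C+Ce^{-cL}S_T$. If $S_\infty=\infty$, letting $T\to\infty$ and then $L\to\infty$ gives

$$\mathbb EH_T\sim h\,\mathfrak c\,S_T.$$

Next, $q_tr_t=q_t^2(\Delta_2+\chi_t/\lambda)$. On $\mathcal K_L$ we have $\chi\le C_L\,t\pi_t\,w_tp_1\chi$. By (22), the sum of $\mathbb E^\circ[\chi;\mathcal K_L]$ over a block is therefore $o(T\pi_T)$. Since $\chi$ is bounded, (20) and Lemma 4(c) control the other rounds. Thus

$$\mathbb E\sum_{t<T}q_tr_t\sim\Delta_2\,h\,\mathfrak c\,S_T.$$

Combining this with (2) and (13) proves (6). If $S_\infty<\infty$, the second term of (2) is bounded, and (6) follows from (13) alone.

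### B.5 The closed form at criticality

Let $\kappa=1$, so that $\alpha=K$ and $\eta=\lambda/K$. All processes below start from zero. Self-similarity gives $\mathbb E\,\mathcal X_1^0(v)^{-K}=\mathfrak c/v$. Integrate over $v\in[1,e]$, substitute $v=\mathcal T(s)$, and rescale to time one:

$$\mathfrak c=\mathbb E\Big[X_1(1)^{-K}\,\Pi(X(1))\int_0^\infty\mathbf 1_{\{1\le s^K\mathcal T(1)\le e\}}\frac{ds}s\Big]=\frac1K\,\mathbb E\big[X_1(1)^{1-K}\big]\prod_{j\ge3}\mathbb EX_j(1).$$

For $j\ge3$, the generator of $X_j$ maps $z^n$ to $\varphi_j(n\eta)z^{n-1}$. Dynkin's formula with localization, for $n=1,2$, shows that from $z\le1$ the variable $X_j(1)$ has mean $z+\varphi_j(\eta)$ and a uniformly bounded second moment. Letting $z\to0$ gives $\mathbb EX_j(1)=\varphi_j(\eta)$.

For the first coordinate, (24) gives

$$\mathbb E\big[X_1(1)^{1-K}\big]=\frac{\mathbb EI^{K-2}}{\eta\varphi_1'(\lambda)},\qquad I=\int_0^\infty e^{-\xi_1(s)}ds.$$

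For $1\le n\le K-2$, we have $\mathbb Ee^{-n\xi_1(s)}=e^{s\varphi_1((K-n)\eta)}$, and the exponent is negative. Expanding $I^{K-2}$ over ordered times and using independent increments gives

$$\mathbb EI^{K-2}=\frac{(K-2)!}{\prod_{n=2}^{K-1}|\varphi_1(n\eta)|}.$$

Substituting $K\eta=\lambda$ proves (7) and completes the proof of Theorem 3. ∎
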